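\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ser}{\mathit{Ser}}
\newcommand{\QK}{\mathsf{QK}}
\newcommand{\NQK}{\mathsf{NQK}}
\newcommand{\T}{\mathsf{T}\,}
\newcommand{\F}{\mathsf{F}\,}
\newcommand{\fd}{\Diamond}
\newcommand{\bd}{\blacklozenge}
\newcommand{\edge}{\triangleright}

\title{Nested Sequents for First-Order Modal Logics:\\
A Short Completeness Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a corrected form of Lyon's soundness and completeness theorem for nested sequent calculi with reachability rules. It covers the first-order modal logics (without equality) defined by seriality, generalized path conditions, and increasing, decreasing, constant, or non-empty domains. The proof follows one chain of underivable sequents and gives each world the largest domain that the chain permits, so that one definition handles every domain condition. Two corrections are necessary. Constant domains must mean that all worlds share one domain, and even then some of the original calculi are unsound, such as the one for Euclidean frames with increasing domains. With this reading of constant domains, we show that amending one reachability relation makes all the calculi sound and complete. We deduce that all the original calculi are complete, and determine exactly which are sound.
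\end{abstract}

\section{Introduction}

Cut-free sequent calculi prove a formula by taking it apart. For many modal logics this is most easily arranged by letting the rules act on a tree of sequents. Such \emph{nested sequents} go back to Bull~\cite{Bul92} and Kashima~\cite{Kas94}, and were developed by Br\"unnler~\cite{Bru09} and Poggiolesi~\cite{Pog09}. Conditions on the accessibility relation can be captured by \emph{propagation rules}, which move formulae along paths of the tree described by a grammar~\cite{GPT11,TIG12}.

Lyon~\cite{Lyo22} extended this approach to first-order modal logics. His \emph{reachability rules} also use paths to decide which variables may instantiate a quantifier. For each set $\C$ of seriality, path, and domain conditions he defines a calculus $\NQK(\C)$, and his main theorem~\cite[Theorem~24]{Lyo22} states that it derives exactly the formulae valid on frames satisfying $\C$. The proof starts from a labeled calculus, whose completeness is referred to the arguments of~\cite{NP11}. It eliminates the relational rules by permutation lemmas, one case of which is taken from~\cite{CLRT21}, shows that the resulting proofs contain only tree-shaped sequents, and translates them into nested notation.

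Later work has treated related calculi more directly. Lyon and Orlandelli~\cite{LO23} prove syntactic cut-elimination for quantified logics over the modal cube. The closest work to ours is their sequel~\cite{LO26}, which covers all generalized path conditions and obtains completeness by extracting counter-models from failed proof search. It works with equality and outer domains, uses three kinds of grammar, and assumes that $\C$ contains every frame condition it implies. For a single shared domain, Tokuo~\cite{Tok26} combines a fair branch with the equivalence between grammar reachability and Horn closure.

Our first contribution is a shorter proof of this direct kind. The strategy is that of Hintikka and Smullyan~\cite{Smu68}, familiar from prefixed tableaux~\cite{FM98} and from the saturation of underivable tree sequents (see, e.g.,~\cite{San17}). The economy comes from three choices.
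\begin{enumerate}
\item All reachability conditions are expressed through the closure of the tree under the path conditions. One grammar suffices, and we reason about it in one lemma.
\item The table of rules itself serves as the list of saturation conditions. One argument, with no case for each rule, saturates a chain of underivable sequents. No search procedure or search tree is needed.
\item The domain of a world is the \emph{largest} set of variables allowed by the existential formulae that must be false. This definition is the same for all $\C$, and each domain condition then takes a line or two to verify.
\end{enumerate}
We use no auxiliary calculus, no permutation, admissibility, or invertibility lemma, no earlier completeness theorem, and no closure assumption on $\C$.

Our second contribution is a correction, since the theorem of~\cite{Lyo22} is false as printed. First, its rules for constant domains require all worlds to share one domain, whereas its frame condition only compares adjacent worlds. We adopt the former reading, as does~\cite{LO23}. Second, its quantifier rules sometimes reach too far: for Euclidean frames with increasing domains they derive the Barcan formula, which is invalid there. We therefore prove soundness and completeness, for every $\C$, for a calculus $\NQK^*(\C)$ in which one reachability relation is amended. We then deduce that the original $\NQK(\C)$ is always complete, and is sound precisely when $\C$ lies outside an explicit exceptional class. The original statement is thus recovered in every case in which it is true.

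Section~\ref{sec:prelim} introduces the logics and the grammar, and Section~\ref{sec:nested} the calculi. Section~\ref{sec:main} proves soundness and completeness. Section~\ref{sec:original} treats the original side conditions, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{First-order Modal Logics}

Fix a countably infinite set $\Var$ of variables and countably many predicates of each arity $n\ge 0$. Formulae are given by
\[
\phi ::= p(\vec x)\mid\neg\phi\mid\phi\lor\phi\mid\fd\phi\mid\exists x\phi ,
\]
with $\to$ and $\forall$ defined as usual. The \emph{size} of a formula is the number of its logical operators. The substitution $\phi[y/x]$ renames bound variables to avoid capture, and it preserves size.

\begin{definition}[Frame, Model, Satisfaction]
A \emph{frame} $(W,R,D)$ consists of a non-empty set $W$, a relation $R$ on $W$, and a set $D(w)$ for each $w\in W$, such that $D(W):=\bigcup_w D(w)$ is non-empty and disjoint from $W$. A \emph{model} $M$ adds a set $V(p,w)\subseteq D(w)^n$ for each $n$-ary $p$ and each $w$. An \emph{assignment} is a map $\mu:\Var\to D(W)$. Satisfaction is classical for $\neg$ and $\lor$, and
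\begin{itemize}
\item $M,w,\mu\Vdash p(x_1,\dots,x_n)$ iff $(\mu(x_1),\dots,\mu(x_n))\in V(p,w)$;
\item $M,w,\mu\Vdash\fd\phi$ iff $M,u,\mu\Vdash\phi$ for some $u$ with $wRu$;
\item $M,w,\mu\Vdash\exists x\phi$ iff $M,w,\mu[d/x]\Vdash\phi$ for some $d\in D(w)$.
\end{itemize}
\end{definition}

As usual, satisfaction depends only on the values of the free variables, and
\begin{equation}\label{eq:sub}
M,w,\mu\Vdash\phi[y/x]\quad\text{iff}\quad M,w,\mu[\mu(y)/x]\Vdash\phi .
\end{equation}

Throughout, $\C$ is any set of conditions from the following list, where $n,k\ge0$ and $w,u,v$ range over all worlds.
\begin{center}
\begin{tabular}{lll}
$\Ser$ & seriality & $w$ has an $R$-successor\\
$G(n,k)$ & generalized path condition & $wR^nu$ and $wR^kv$ imply $uRv$\\
$I_d$ & increasing domains & $wRu$ implies $D(w)\subseteq D(u)$\\
$D_d$ & decreasing domains & $wRu$ implies $D(u)\subseteq D(w)$\\
$C_d$ & constant domains & $D(w)=D(W)$\\
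$N_d$ & non-empty domains & $D(w)\neq\emptyset$
\end{tabular}
\end{center}
As in~\cite{Lyo22}, we omit $I_d$ and $D_d$ from $\C$ when $C_d\in\C$. Our reading of $C_d$ is justified in Remark~\ref{rem:cd}. A \emph{$\C$-frame} is a frame satisfying $\C$. The logic $\QK(\C)$ consists of the formulae satisfied at all worlds, under all assignments, in all models on $\C$-frames.

\subsection{Grammar-theoretic Preliminaries}

Let $\G$ be the set of path conditions in $\C$. The grammar $\mathrm S(\G)$ over the alphabet $\Sigma=\{\fd,\bd\}$ has the productions
\[
\fd\longrightarrow\bd^n\fd^k\qquad\text{and}\qquad\bd\longrightarrow\bd^k\fd^n
\]
for each $G(n,k)\in\G$. For $c\in\Sigma$, let $L(c)$ be the set of strings obtained from $c$ by zero or more replacements of a letter according to a production.

Given a relation $E$ on a set $W$ and a string $s$, define $E^s$ as follows: $E^\varepsilon$ is the identity on $W$, $E^{\fd}=E$, $E^{\bd}=E^{-1}$, and $E^{st}$ is $E^s$ followed by $E^t$. In the terminology of~\cite{Lyo22}, $(w,u)\in E^s$ says that some propagation path from $w$ to $u$ has string $s$. Put
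\[
\overline E:=\bigcup_{s\in L(\fd)}E^s .
\]
The next lemma is the known fact that $\overline E$ is the closure of $E$ under $\G$ (cf.~\cite{TIG12,Tok26}).

\begin{lemma}[Closure]\label{lem:closure}
\textup{(1)} The relation $\overline E$ includes $E$ and satisfies $\G$.
\textup{(2)} If a map sends $E$ into a relation $R$ that satisfies $\G$, then it sends $\overline E$ into $R$.
\end{lemma}

\begin{proof}
(1) We have $E\subseteq\overline E$ because $\fd\in L(\fd)$. Let $s^{-1}$ be $s$ reversed with the two letters exchanged, so that $E^{s^{-1}}=(E^s)^{-1}$. This operation exchanges the two productions of each $G(n,k)$, so $s\in L(\fd)$ implies $s^{-1}\in L(\bd)$. Hence, if $w\overline E^{\,n}u$ and $w\overline E^{\,k}v$, then $(u,v)\in E^t$ for a concatenation $t$ of $n$ strings from $L(\bd)$ followed by $k$ strings from $L(\fd)$. Since $\fd\longrightarrow\bd^n\fd^k$, we get $t\in L(\fd)$.

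(2) The condition $G(n,k)$ says that $R^{\bd^n\fd^k}\subseteq R^{\fd}$, or, taking converses, that $R^{\bd^k\fd^n}\subseteq R^{\bd}$. Applying a production to $s$ can therefore only shrink $R^s$, so $R^s\subseteq R$ for all $s\in L(\fd)$. The given map sends $E^s$ into $R^s$.
\end{proof}

\section{Nested Sequent Systems}\label{sec:nested}

A \emph{nested sequent} is an expression $X;\Gamma\vdash\Delta,[\Psi_1]_{w_1},\dots,[\Psi_m]_{w_m}$ with $m\ge0$. Here the \emph{signature} $X$ is a finite multiset of variables, $\Gamma$ and $\Delta$ are finite multisets of formulae, and the $\Psi_i$ are nested sequents. It is thus a finite tree. Its nodes carry distinct labels from a countably infinite set disjoint from $\Var$, and the root is labeled $w_0$. We describe a nested sequent by the multiset of its \emph{entries}:
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
$w\edge u$ & $u$ is a child of $w$; & $w:\T\phi$ & $\phi$ is on the left at $w$;\\
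$w:y$ & $y$ is in the signature at $w$; & $w:\F\phi$ & $\phi$ is on the right at $w$.
\end{tabular}
\end{center}

\begin{definition}[Reachability, Availability]\label{def:reach}
Let $H$ be a finite or infinite collection of entries. Its set of \emph{nodes} $W_H$ consists of $w_0$ and the labels in $H$. Let $E$ be the relation on $W_H$ given by the \emph{edges} $w\edge u$ of $H$. Let $\preceq$ be the least reflexive and transitive relation on $W_H$ that
\begin{itemize}
\item includes $\overline E$, if $\C$ contains $I_d$ or $C_d$, and
\item includes the converse of $\overline E$, if $\C$ contains $D_d$ or $C_d$.
\end{itemize}
A variable $y$ is \emph{available} for a node $w$ if $C_d\in\C$, or if $H$ has an entry $u:y$ with $u\preceq w$.
\end{definition}

Informally, $u\preceq w$ says that $w$ inherits the objects of $u$.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
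\hline
Rule & Trigger & Outcome\\
\hline
$(\neg_l)$ & $w:\T\neg\phi$ & $w:\F\phi$\\
$(\neg_r)$ & $w:\F\neg\phi$ & $w:\T\phi$\\
$(\lor_l)$ & $w:\T(\phi\lor\psi)$ & first: $w:\T\phi$; \ second: $w:\T\psi$\\
$(\lor_r)$ & $w:\F(\phi\lor\psi)$ & $w:\F\phi$, \ $w:\F\psi$\\
$(\fd_l)$ & $w:\T\fd\phi$ & $w\edge v$, \ $v:\T\phi$\\
$(\exists_l)$ & $w:\T\exists x\phi$ & $w:z$, \ $w:\T\phi[z/x]$\\
\hline
$(p_\fd)$ & $w:\F\fd\phi$, and $w\overline Eu$ & $u:\F\phi$\\
$(s^1_\exists)$ & $w:\F\exists x\phi$, and $y$ is available for $w$ & $w:\F\phi[y/x]$\\
$(s^2_\exists)$ & $w:\F\exists x\phi$, and $u\preceq w$ & $u:z$, \ $w:\F\phi[z/x]$\\
$(ds)$ & $w:\T p(x_1,\dots,x_n)$ & $w:x_1$, \dots, $w:x_n$\\
$(d)$ & $w$ is a node & $w\edge v$\\
\hline
\end{tabular}
\caption{The rules, read from conclusion to premises. The label $v$ and the variable $z$ are \emph{fresh}, i.e.\ absent from the conclusion, and $u=w$ is allowed. The rule $(s^2_\exists)$ is present iff $N_d\in\C$, and $(d)$ is present iff $\Ser\in\C$.}
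\label{fig:rules}
\end{figure}

\begin{definition}[The Calculus $\NQK^*(\C)$]
A nested sequent is \emph{initial} if it has entries $w:\T p(\vec x)$ and $w:\F p(\vec x)$ for some $w$ and $p(\vec x)$. A rule of Figure~\ref{fig:rules} applies to any conclusion in which its trigger holds. It has one premise for each outcome, obtained by adding the entries of that outcome; only $(\lor_l)$ has two outcomes. The upper six rules, called \emph{decomposition rules}, also delete one occurrence of the trigger. The lower five delete nothing. A sequent is \emph{derivable} if it is the root of a finite tree of rule applications with initial leaves.
\end{definition}

These are the rules of~\cite[Figure~7]{Lyo22} with the unchanged context left out, and with $(s^2_\exists)$ tied to $N_d$ as in~\cite[Definition~12]{Lyo22}. The only amendment is the relation $\preceq$, which we compare with the original in Section~\ref{sec:original}.

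\section{Soundness and Completeness}\label{sec:main}

\begin{definition}[Counter-model]
An \emph{interpretation} consists of a model $M$ on a $\C$-frame, a map $\iota$ from labels to worlds, and an assignment $\mu$. It makes
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
$w\edge u$ & true iff $\iota(w)R\,\iota(u)$; & $w:\T\phi$ & true iff $M,\iota(w),\mu\Vdash\phi$;\\
$w:y$ & true iff $\mu(y)\in D(\iota(w))$; & $w:\F\phi$ & true iff $M,\iota(w),\mu\nVdash\phi$.
\end{tabular}
\end{center}
A \emph{counter-model} of a nested sequent is an interpretation making all its entries true.
\end{definition}

The decomposition rules restate the satisfaction clauses, using \eqref{eq:sub} in the case of $(\exists_l)$. That is, under any interpretation:
\begin{quote}
$(\ast)$\quad The trigger of a decomposition rule is true iff, for some value of the fresh name (if there is one), all entries of one of its outcomes are true.
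\end{quote}
We use one direction of $(\ast)$ for soundness and the other for completeness.

\begin{lemma}[Soundness]\label{lem:sound}
A sequent derivable in $\NQK^*(\C)$ has no counter-model.
\end{lemma}

\begin{proof}
Initial sequents have none, so it suffices to turn a counter-model $(M,\iota,\mu)$ of the conclusion of a rule into one of some premise. We may change the value of a fresh name without affecting the conclusion. Hence $(\ast)$ settles the decomposition rules.

By Lemma~\ref{lem:closure}(2), $w\overline Eu$ implies $\iota(w)R\,\iota(u)$, which settles $(p_\fd)$. Together with the domain conditions in $\C$, it also shows that $u\preceq w$ implies $D(\iota(u))\subseteq D(\iota(w))$. So if $y$ is available for $w$, then $\mu(y)\in D(\iota(w))$; under $C_d$ this holds because $D(\iota(w))=D(W)$. By \eqref{eq:sub}, this settles $(s^1_\exists)$. For $(s^2_\exists)$, use $N_d$ to give $z$ a value in $D(\iota(u))\subseteq D(\iota(w))$, and apply \eqref{eq:sub} again. For $(ds)$, use $V(p,\iota(w))\subseteq D(\iota(w))^n$. For $(d)$, send $v$ to a successor of $\iota(w)$.
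\end{proof}

A \emph{task} is a rule of the calculus together with a choice of the labels, variables, and formulae in its trigger. The fresh name is left unspecified. There are countably many tasks.

\begin{lemma}[Saturation]\label{lem:sat}
If $\Phi_0$ is not derivable in $\NQK^*(\C)$, then its entries belong to a set $H$ of entries such that:
\begin{enumerate}
\item[\textup{(a)}] $H$ contains no pair $w:\T p(\vec x)$, $w:\F p(\vec x)$;
\item[\textup{(b)}] if the trigger of a task holds in $H$, then $H$ includes one of its outcomes, with the fresh name (if any) chosen outside the trigger.
\end{enumerate}
\end{lemma}

\begin{proof}
List the tasks as $t_0,t_1,\dots$, each occurring infinitely often. Suppose that $\Phi_i$ is underivable. If the trigger of $t_i$ holds in $\Phi_i$, \emph{perform} $t_i$: apply the rule to $\Phi_i$ and let $\Phi_{i+1}$ be an underivable premise. Fresh names exist because $\Phi_i$ is finite, and such a premise exists because $\Phi_i$ is underivable. Otherwise let $\Phi_{i+1}=\Phi_i$. Let $H$ be the set of all entries of all the $\Phi_i$.

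Atomic formulae are never deleted, so a pair violating (a) would make some $\Phi_i$ initial. For (b), let the trigger of $t$ hold in $H$. As paths are finite, this is witnessed by the formula entry displayed in the trigger, if any, and finitely many edges and signature entries. No task other than $t$ deletes any of these. If $t$ were never performed, its trigger would therefore hold in all $\Phi_i$ from some point on, and $t$ would be performed at its next turn. So $t$ is performed, and an outcome enters $H$.
\end{proof}

\begin{lemma}[Largest Domains]\label{lem:model}
If $H$ satisfies \textup{(a)} and \textup{(b)}, then some interpretation makes all its entries true.
\end{lemma}

\begin{proof}
Take $\overline E$, $\preceq$, and availability in $H$. For $u\in W_H$ put
\begin{align*}
D(u)&:=\{\,y\in\Var \mid (w:\F\phi[y/x])\in H\text{ whenever }u\preceq w\text{ and }(w:\F\exists x\phi)\in H\,\},\\
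V(p,u)&:=\{\,\vec y \mid (u:\T p(\vec y))\in H\,\}.
\end{align*}
Assignments must take values in $D(W)$, so we add one isolated world $\infty$. Let
\[
W:=W_H\cup\{\infty\},\qquad R:=\overline E\cup\{(\infty,\infty)\},\qquad D(\infty):=\Var,\qquad V(p,\infty):=\emptyset .
\]
A variable available for $u$ is available for every $w$ with $u\preceq w$. Thus (b) for $(s^1_\exists)$ gives
\begin{equation}\label{eq:avail}
y\in D(u)\quad\text{whenever $y$ is available for $u$, and in particular if }(u:y)\in H.
\end{equation}
By \eqref{eq:avail} and (b) for $(ds)$, we have $V(p,u)\subseteq D(u)^n$, so we have defined a model $M$.

We check each condition that belongs to $\C$. The world $\infty$ violates none of them, so we consider only $W_H$.
\begin{itemize}
\item The path conditions hold by Lemma~\ref{lem:closure}(1), and $\Ser$ holds by (b) for $(d)$.
\item If $u\preceq u'$, then each requirement defining $D(u')$ is among those defining $D(u)$, so $D(u)\subseteq D(u')$. This gives $I_d$ and $D_d$.
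\item Under $C_d$, all variables are available, so $D(u)=\Var$ by \eqref{eq:avail}.
\item Under $N_d$, either there is no requirement on $D(u)$, and $D(u)=\Var$, or there is one, and it is a trigger for $(s^2_\exists)$. In that case $H$ has an entry $u:z$, and $z\in D(u)$ by \eqref{eq:avail}.
\end{itemize}

Let $\mu$ be the identity on $\Var$, and let $\iota$ be the identity on $W_H$ and arbitrary elsewhere. The edges of $H$ are true since $E\subseteq R$, and its signature entries are true by \eqref{eq:avail}. For formula entries we use induction on size.
\begin{itemize}
\item Entries with atomic formulae are true by the definition of $V$ and by (a).
\item If the entry triggers a decomposition rule, then $H$ includes an outcome. This consists of edges, signature entries, and entries with smaller formulae, so it is true. Apply $(\ast)$.
\item If the entry is $w:\F\fd\phi$ and $wRu$, then $u:\F\phi$ is in $H$ by (b) for $(p_\fd)$, and hence true. So $\fd\phi$ fails at $w$.
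\item If the entry is $w:\F\exists x\phi$ and $y\in D(w)$, then $w:\F\phi[y/x]$ is in $H$ by the definition of $D(w)$, and hence true. By \eqref{eq:sub}, $\exists x\phi$ fails at $w$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}[$\NQK^*(\C)$ Soundness and Completeness]\label{thm:main}
For every $\C$, a nested sequent is derivable in $\NQK^*(\C)$ iff it has no counter-model. In particular, $\emptyset;\emptyset\vdash\phi$ is derivable in $\NQK^*(\C)$ iff $\phi\in\QK(\C)$.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:sound}, \ref{lem:sat}, and~\ref{lem:model}. The only entry of $\emptyset;\emptyset\vdash\phi$ is $w_0:\F\phi$.
\end{proof}

\begin{remark}
The obvious choice for $D(u)$ is the set of variables available for $u$. That set can be empty even when $N_d\in\C$, because $(s^2_\exists)$ needs an existential formula on the right. One would have to pad the domains, propagate the padding, and check that it makes no such formula true. Taking the largest domains removes these steps.
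\end{remark}

\section{The Original Side Conditions}\label{sec:original}

It remains to determine how much of the statement printed in~\cite{Lyo22} is true. Let $L'(c)$ be the language generated from $c$ by $\mathrm S(\G)$ together with the productions $e\longrightarrow\varepsilon$ and $e\longrightarrow ee$ for both $e\in\Sigma$. This grammar is called $\mathrm{S4}\cup\mathrm S(\G)$ in~\cite{Lyo22}.

\begin{definition}[{The Calculus $\NQK(\C)$~\cite[Figures~5--7]{Lyo22}}]
The calculus $\NQK(\C)$ is defined like $\NQK^*(\C)$, except that $u\preceq w$, both in availability and in $(s^2_\exists)$, is replaced by:
\begin{itemize}
\item $u=w$, if $\C$ contains none of $I_d,D_d,C_d$;
\item $(w,u)\in E^s$ for some $s\in L'(\bd)$, if $\C$ contains $I_d$ but not $D_d$;
\item $(w,u)\in E^s$ for some $s\in L'(\fd)$, if $\C$ contains $D_d$ but not $I_d$;
\item no restriction, if $\C$ contains $C_d$ or both $I_d$ and $D_d$.
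\end{itemize}
\end{definition}

When $I_d,D_d\in\C$, the condition in~\cite{Lyo22} is phrased as the existence of a path with string in $L_{\mathrm{S5}}(\fd)=\Sigma^*$, which is no restriction in a tree.

\begin{example}
Let $\C=\{I_d,G(1,1)\}$, and consider the Barcan formula $\fd\exists x\,p(x)\to\exists x\fd p(x)$. Applying $(\lor_r)$, $(\neg_r)$, $(\fd_l)$, and $(\exists_l)$ bottom-up gives
\[
\emptyset;\emptyset\vdash\exists x\fd p(x),\ [\,z;p(z)\vdash\emptyset\,]_v .
\]
Since $\bd\longrightarrow\bd\fd\longrightarrow\fd$, we have $\fd\in L'(\bd)$. So $z$ is available for the root in $\NQK(\C)$, and $(s^1_\exists)$ and $(p_\fd)$ complete a derivation. The formula is nevertheless invalid on Euclidean frames with increasing domains; a counter-model is given in the proof of Theorem~\ref{thm:original}.
\end{example}

\begin{definition}[Mixed, Exceptional]
Call $\C$ \emph{mixed} if it contains exactly one of $I_d$ and $D_d$, and some $G(n,k)$ with $n\ge1$. Call $\C$ \emph{exceptional} if it is mixed and at least one of the relations
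\[
R_1=\{(a,b)\},\qquad R_2=\{(a,b),(b,b)\}
\]
on a two-element set $\{a,b\}$ satisfies all the seriality and path conditions in $\C$.
\end{definition}

\begin{lemma}\label{lem:compare}
If $\C$ is mixed, then $\NQK(\C)=\NQK^*(\C\cup\{I_d,D_d\})$. Otherwise $\NQK(\C)=\NQK^*(\C)$.
\end{lemma}

\begin{proof}
If $\C$ contains none of $I_d,D_d,C_d$, then $\preceq$ is equality. If it contains $C_d$ or both $I_d$ and $D_d$, then $\preceq$ relates any two nodes of a tree. In both cases the calculi agree. So let $\C$ contain exactly one of $I_d$ and $D_d$.

If every $G(n,k)\in\C$ has $n=0$, then productions replace each letter by a power of itself. Hence $L'(c)=\{c^m\mid m\ge0\}$, and $E$ and $\overline E$ have the same reflexive transitive closure. Again the calculi agree. If some $G(n,k)\in\C$ has $n\ge1$, then its two productions, followed by erasures, turn either letter into the other. Hence $L'(c)=\Sigma^*$, and the original condition is no restriction, exactly as in $\NQK^*(\C\cup\{I_d,D_d\})$.
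\end{proof}

The dichotomy for $L'(c)$ used here appears in the proof of~\cite[Lemma~15]{Lyo22} and as~\cite[Lemma~2.11(2)]{LO26}.

\begin{theorem}[$\NQK(\C)$ Soundness and Completeness]\label{thm:original}
For every $\C$, if $\phi\in\QK(\C)$, then $\emptyset;\emptyset\vdash\phi$ is derivable in $\NQK(\C)$. The converse holds for all $\phi$ iff $\C$ is not exceptional.
\end{theorem}

\begin{proof}
If $\C$ is not mixed, apply Lemma~\ref{lem:compare} and Theorem~\ref{thm:main}. If $\C$ is mixed, the same results show that $\NQK(\C)$ derives exactly the formulae of $\QK(\C\cup\{I_d,D_d\})$. This logic includes $\QK(\C)$, and we must decide when the two are equal.

Suppose that $\C$ is exceptional, as witnessed by $R_i$. In the first of the following rows if $I_d\in\C$, and in the second if $D_d\in\C$, we obtain a model on a $\C$-frame $(\{a,b\},R_i,D)$, with all other values of $V$ empty.
\begin{center}
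\begin{tabular}{cccl}
$D(a)$ & $D(b)$ & $V(p,b)$ & Formula false at $a$\\
\hline
$\{0\}$ & $\{0,1\}$ & $\{1\}$ & $\fd\exists x\,p(x)\to\exists x\fd p(x)$\\
$\{0,1\}$ & $\{0\}$ & $\{0\}$ & $\exists x\fd\neg p(x)\to\fd\exists x\neg p(x)$
\end{tabular}
\end{center}
Both formulae are valid when adjacent worlds have equal domains, so the two logics differ.

Suppose that $\C$ is mixed but not exceptional. The relation $R_2$ is serial and satisfies every $G(n,k)$ with $k\ge1$, so $\C$ contains some $G(m,0)$. The relation $R_1$ satisfies $G(0,1)$ and, vacuously, every $G(n,k)$ with $n\ge2$ or $k\ge2$. So $\C$ also contains one of $\Ser$, $G(0,0)$, $G(1,0)$, and $G(1,1)$. Each of these ensures that a world with a predecessor has a successor.

Now let $wRu$ in a $\C$-frame. If $m\ge1$, extend this edge to a path $wRuR^{m-1}v$; then $G(m,0)$ gives $vRw$. If $m=0$, then $R$ is reflexive. Taking $G(n,k)\in\C$ with $n\ge1$, we have $wR^nu$ and $wR^kw$, and so $uRw$. Thus every edge lies on a cycle, and either of $I_d$ and $D_d$ implies the other. The two logics are therefore equal.
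\end{proof}

For instance, suppose that the conditions on $R$ are chosen from seriality, reflexivity, symmetry, transitivity, and Euclideanity. The exceptional sets are then those for $\mathsf{K5}$, $\mathsf{KD5}$, $\mathsf{K45}$, and $\mathsf{KD45}$ with exactly one of $I_d$ and $D_d$.

\begin{remark}[Constant Domains]\label{rem:cd}
In~\cite{Lyo22}, $C_d$ is printed as the local condition that $wRu$ implies $D(w)=D(u)$. On that reading completeness persists, since the frame class only grows, but soundness fails for every $\C$ containing $C_d$. Indeed, the calculus derives $\forall x\,p(x)\to p(y)$. Take the identity relation on $\{a,b\}$, with $D(a)=V(p,a)=\{0\}$, $D(b)=\{1\}$, and $\mu(y)=1$. This frame satisfies the local condition, $\Ser$, $N_d$, and all path conditions, yet the formula fails at $a$. No frame class is lost by our reading: the local condition is the conjunction of $I_d$ and $D_d$, which both theorems cover.
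\end{remark}

\section{Conclusion}\label{sec:conclusion}

We proved the amended calculi sound and complete using one closure lemma, one chain of underivable sequents, and one definition of domains. The same result identifies the logic of each original calculus. Since Theorem~\ref{thm:main} concerns arbitrary nested sequents, every rule that preserves the absence of counter-models is admissible in $\NQK^*(\C)$. This includes cut, weakening, and contraction of formulae.

The argument is semantic, so it supplies neither the proof transformations of~\cite{Lyo22} nor the height-preserving results of~\cite{LO23,LO26}. We leave open whether largest domains give a similar saving in the presence of equality and constants.

\end{document}
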